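# A SHORT PROOF OF THE GREEDY GUARANTEE FOR ROBUST GRAPH SIGNAL SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the selection of $k$ samples of a graph signal when any $\tau$ of them may be erased. Güler, Jayawant, Avestimehr and Ortega bounded the worst-case performance of a two-stage greedy algorithm for non-decreasing objectives that vanish on the empty set. We give a shorter, self-contained proof by running the classical greedy recursion directly against the robust optimum. Under the same assumptions, this yields the approximation factor $(1-e^{-\bar\alpha})(1-\tau/k)$, where $\bar\alpha$ is the approximate submodularity ratio of the second-stage worst-case objective. The original bound follows in one line, and its bipartite subadditivity ratio turns out to be unnecessary.

***Index Terms*—** Sampling on graphs, sample erasures, greedy algorithms, approximate submodularity.

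## 1. INTRODUCTION

Measurements collected over a network can be modeled as a signal on the vertices of a graph [1]. When only a few noisy measurements are affordable, the quality of the reconstruction depends on where they are taken, and the locations are often chosen greedily.

The analysis of greedy selection goes back to Nemhauser, Wolsey and Fisher [2], who showed that for a monotone submodular objective each step closes a fixed fraction of the gap to the optimum. Das and Kempe [3] extended this recursion beyond submodular functions, and Chamon and Ribeiro [4] brought it to graph sampling. The number of greedy steps need not equal the size of the set used for comparison [4, Theorem 2].

Selection under worst-case erasures has been studied for submodular objectives in [5] and for more general ones in [6]. For graph signals, Güler et al. [7] proposed a two-stage algorithm, and their main result [7, Theorem 1] bounds its performance. Their proof, the only one we know of, compares the $k-\tau$ nodes of the second stage with the best set of the same size. That set need not lead to the robust optimum, so most of the proof is spent relating the two. The greedy bound itself is taken from the literature.

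In this work, we remove the intermediate optimization problem. We compare the $k-\tau$ greedy steps with all $k$ nodes of the robust optimum. The mismatch costs a factor $1-\tau/k$, and this loss never exceeds the additive loss allowed in [7]. The recursion is that of [2–4], and the view of the second stage as a greedy algorithm for the worst-case objective is due to [7]. Our contribution is the choice of comparison set and the observation that the resulting bound implies the original one. The proof invokes no outside result.

Throughout, calligraphic letters denote sets, and $\mathcal A+u$ abbreviates $\mathcal A\cup\{u\}$. The family of $j$-element subsets of $\mathcal T$ is written $\mathcal T^j$. A minimum over an empty family is $+\infty$.

## 2. SYSTEM MODEL

Let $\mathcal V$ be the vertex set of a graph with $N$ nodes. In the model of [4, 7], the signal is $\mathbf x=\mathbf V_{\mathcal K}\tilde{\mathbf x}$, where the columns of $\mathbf V_{\mathcal K}$ are orthonormal Laplacian eigenvectors and $\tilde{\mathbf x}$ has zero mean and covariance $\mathbf\Lambda\succ0$. Node $i$ reports $x_i$ plus uncorrelated zero-mean noise of variance $\mu_i>0$. With $\mathbf r_i^T$ denoting row $i$ of $\mathbf V_{\mathcal K}$, the reports from a set $\mathcal A$ lower the mean-squared error (MSE) of the best linear estimate by

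$$f(\mathcal A)=\mathrm{tr}(\mathbf\Lambda)-\mathrm{tr}\Big(\big(\mathbf\Lambda^{-1}+\sum_{i\in\mathcal A}\mu_i^{-1}\mathbf r_i\mathbf r_i^T\big)^{-1}\Big). \tag{1}$$

This is the motivating example. As in [7], we assume only that $f:2^{\mathcal V}\to\mathbb R$ is non-decreasing and that $f(\emptyset)=0$.

## 3. PROBLEM FORMULATION

Fix integers $1\le k\le N$ and $0\le\tau\le k$. The worst-case performance of a set $\mathcal T$ with $|\mathcal T|\ge\tau$ is

$$\phi(\mathcal T)=\min_{\mathcal A\in\mathcal T^{|\mathcal T|-\tau}}f(\mathcal A)=\min_{\mathcal Z\subseteq\mathcal V,\ |\mathcal Z|\le\tau}f(\mathcal T\setminus\mathcal Z). \tag{2}$$

The two minima agree because $f$ is non-decreasing. The second expresses $\phi$ as a minimum of non-decreasing functions of $\mathcal T$, so $\phi$ is non-decreasing as well.

The robust sampling problem asks for a set $\mathcal S^*$ that maximizes $\phi$ among sets of size $k$. The algorithm of [7] is recalled below. Ties are broken arbitrarily.

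---

**Algorithm 1** Two-stage selection [7]

**Stage 1.** Let $\mathcal S_0$ consist of $\tau$ nodes with the largest values $f(\{u\})$. Set $\mathcal T=\mathcal S_0$.

**Stage 2.** For $j=0,\dots,k-\tau-1$, add to $\mathcal T$ a node

$$u^*\in\arg\max_{u\in\mathcal V\setminus\mathcal T}\ \min_{\mathcal A\in\mathcal T^j}f(\mathcal A+u). \tag{3}$$

**Output** $\mathcal S=\mathcal T$.

---

The guarantee is stated in terms of the following quantities.

**Definition 1.** *(Approximate submodularity [4, 7]) The approximate submodularity ratio of a non-decreasing set function $h$ is the largest $a\in[0,1]$ for which*

$$h(\mathcal A+u)-h(\mathcal A)\ge a\big(h(\mathcal B+u)-h(\mathcal B)\big) \tag{4}$$

*whenever $\mathcal A\subseteq\mathcal B$ and $u\notin\mathcal B$, within the ground set of $h$.*

For arbitrary sets $\mathcal A$ and $\mathcal B$, adding the nodes of $\mathcal B\setminus\mathcal A$ to $\mathcal A$ one at a time and applying (4) to each increment gives the standard inequality

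$$a\big(h(\mathcal A\cup\mathcal B)-h(\mathcal A)\big)\le\sum_{u\in\mathcal B\setminus\mathcal A}\big(h(\mathcal A+u)-h(\mathcal A)\big). \tag{5}$$

**Definition 2.** *(Bipartite subadditivity ratio [6]) We write $\theta$ for the largest number in $[0,1]$ with $f(\mathcal A)+f(\mathcal B)\ge\theta f(\mathcal A\cup\mathcal B)$ for all disjoint $\mathcal A,\mathcal B\subseteq\mathcal V$.*

Only the fact that $\theta\le1$ will be used. Inequality (8) below is [7, Theorem 1], and the condition $\alpha>0$ serves only to make its right-hand side well defined.

**Theorem 1.** *Let $f$ be non-decreasing with $f(\emptyset)=0$, and let $\mathcal S$ be the output of Algorithm 1. Put $\beta=\max_{u\in\mathcal V}f(\{u\})$. Let $\alpha$ be the approximate submodularity ratio of $f$, and $\bar\alpha$ that of*

$$g(\mathcal U)=\phi(\mathcal S_0\cup\mathcal U)=\min_{\substack{\mathcal A\subseteq\mathcal S_0\cup\mathcal U\\|\mathcal A|=|\mathcal U|}}f(\mathcal A),\qquad\mathcal U\subseteq\mathcal V\setminus\mathcal S_0. \tag{6}$$

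*Then*

$$\phi(\mathcal S)\ge\Big(1-\big(1-\tfrac{\bar\alpha}{k}\big)^{k-\tau}\Big)\phi(\mathcal S^*)\ge(1-e^{-\bar\alpha})\Big(1-\frac\tau k\Big)\phi(\mathcal S^*). \tag{7}$$

*Consequently, if $\alpha>0$,*

$$\phi(\mathcal S)\ge(1-e^{-\bar\alpha})\Big(\theta\,\phi(\mathcal S^*)-\tau\frac\beta\alpha\Big), \tag{8}$$

*and this remains true with $1$ in place of $\theta$.*

*Proof.* Consider step $j$ of Stage 2, where $\mathcal T\supseteq\mathcal S_0$ and $|\mathcal T|=\tau+j$. A new node $u$ is either erased or received, so

$$\phi(\mathcal T+u)=\min\Big\{\min_{\mathcal A\in\mathcal T^{j+1}}f(\mathcal A),\ \min_{\mathcal A\in\mathcal T^j}f(\mathcal A+u)\Big\}. \tag{9}$$

The first entry does not depend on $u$, and $u^*$ maximizes the second. Hence $u^*$ maximizes $\phi(\mathcal T+u)$ over $u\notin\mathcal T$.

Now use, in order, the monotonicity of $\phi$, inequality (5) for $g$ with $\mathcal A=\mathcal T\setminus\mathcal S_0$ and $\mathcal B=\mathcal S^*\setminus\mathcal S_0$, and the maximality of $u^*$:

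$$\begin{aligned}
\bar\alpha\big(\phi(\mathcal S^*)-\phi(\mathcal T)\big)&\le\bar\alpha\big(\phi(\mathcal T\cup\mathcal S^*)-\phi(\mathcal T)\big)\\
&\le\sum_{u\in\mathcal S^*\setminus\mathcal T}\big(\phi(\mathcal T+u)-\phi(\mathcal T)\big)\\
&\le k\big(\phi(\mathcal T+u^*)-\phi(\mathcal T)\big).
\end{aligned} \tag{10}$$

Thus each of the $k-\tau$ steps reduces the gap $\phi(\mathcal S^*)-\phi(\mathcal T)$ to at most $1-\bar\alpha/k$ times its previous value. Since $\phi(\mathcal S_0)=0$, the first inequality in (7) follows. The second holds because, with $t=1-\tau/k\in[0,1]$, we have $(1-\bar\alpha/k)^{k-\tau}\le e^{-\bar\alpha t}$ and, by concavity, $1-e^{-\bar\alpha t}\ge t(1-e^{-\bar\alpha})$.

Finally, (5) for $f$ with $\mathcal A=\emptyset$ and $\mathcal B=\mathcal S^*$ gives $\phi(\mathcal S^*)\le f(\mathcal S^*)\le k\beta/\alpha$. Therefore

$$\Big(1-\frac\tau k\Big)\phi(\mathcal S^*)\ge\phi(\mathcal S^*)-\tau\frac\beta\alpha\ge\theta\,\phi(\mathcal S^*)-\tau\frac\beta\alpha, \tag{11}$$

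and (8) follows from (7). □

Theorem 1 applies in particular to the MSE criterion (1). Like the original result, it is informative only when $\bar\alpha>0$. This is a condition on the worst-case objective, which need not be submodular even when $f$ is [5].

## 4. PERFORMANCE EVALUATIONS

This section compares the two proofs and the two bounds. Nothing in it is needed for Theorem 1.

Both proofs rely on the monotonicity of $g$, the greedy property of $u^*$, and the greedy recursion. These are established in full in (2), (9) and (10). Some argument of this kind is unavoidable, since for $\tau=0$ and submodular $f$ the theorem is the $1-1/e$ bound of [2].

The difference lies in the remaining work. The argument in [7, (16)–(26)] extracts a worst-case subset of $\mathcal S^*$, merges it with $\mathcal S_0$, and pads the union to size $k$. It then extracts a second worst-case subset, splits the value using $\theta$, compares one part with an auxiliary optimum, and bounds the other by a telescoping sum. Here that construction is replaced by the concavity of $1-e^{-x}$ and the estimate $f(\mathcal S^*)\le k\beta/\alpha$.

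The shorter proof also gives more. Suppose $\alpha>0$. Since $\phi(\mathcal S^*)$ is the value of $f$ on a set of $k-\tau$ nodes, (5) yields $\phi(\mathcal S^*)\le(k-\tau)\beta/\alpha$. The right-hand side of (8) is therefore never positive when $\tau\ge k/2$. In contrast, (7) guarantees a positive fraction of the optimum whenever $\tau<k$ and $\bar\alpha>0$.

For $\bar\alpha=1$ and $k-\tau\ge2$, the first factor in (7) cannot be improved over the class of objectives in Theorem 1. The following example adapts the classical tight instance for greedy selection [2]. Its objective is not claimed to be submodular or of the form (1).

**Proposition 1.** *Let $\tau\ge0$ and $k\ge\tau+2$. There are a non-decreasing $f$ with $f(\emptyset)=0$ and a run of Algorithm 1, with suitable tie-breaking, for which $\bar\alpha=1$, $\phi(\mathcal S^*)=1$ and $\phi(\mathcal S)=1-(1-1/k)^{k-\tau}$.*

*Proof.* Let $\mathcal V$ be the disjoint union of sets $\mathcal O$, $\mathcal P$ and $\mathcal D$ of sizes $k$, $\tau$ and $k-\tau$. With $q=1-1/k$ and $x_+=\max\{x,0\}$, define

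$$\psi(\mathcal A)=1-q^{|\mathcal A\cap\mathcal D|}\big(1-|\mathcal A\setminus\mathcal D|/k\big)_+. \tag{12}$$

Set $f(\mathcal A)=1$ if $|\mathcal A\cap\mathcal O|\ge k-\tau$, and $f(\mathcal A)=\psi(\mathcal A)$ otherwise. Then $f$ is non-decreasing, $f(\emptyset)=0$ and $\psi\le f\le1$, so $\phi(\mathcal S^*)=\phi(\mathcal O)=1$. Every singleton has value $1/k$, so Stage 1 may return $\mathcal S_0=\mathcal P$.

For $i\ge0$ we have $q(1-i/k)_+\ge(1-(i+1)/k)_+$. Hence, among sets of a given size, $\psi$ is non-increasing in the number of nodes from $\mathcal D$. Each set $\mathcal A$ in (6) has at most as many such nodes as $\mathcal U$, so $g(\mathcal U)\ge\psi(\mathcal U)$.

In fact equality holds. If $\mathcal O\subseteq\mathcal U$, both sides equal $1$. Otherwise, erase $\tau$ nodes of $(\mathcal P\cup\mathcal U)\setminus\mathcal D$, taking those in $\mathcal O$ first. The surviving subset $\mathcal A$ of $\mathcal P\cup\mathcal U$ has fewer than $k-\tau$ nodes in $\mathcal O$, so $f(\mathcal A)=\psi(\mathcal A)=\psi(\mathcal U)$.

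At a set with $d$ nodes of $\mathcal D$ and $i$ nodes of $\mathcal O$, the increment of $g$ is therefore $q^d/k$ for a new node of $\mathcal O$ and $q^d(1-i/k)/k$ for a new node of $\mathcal D$. Both are non-increasing in $d$ and $i$, so $\bar\alpha=1$.

If the first $j$ choices of Stage 2 lie in $\mathcal D$, every set evaluated in (3) has at most one node of $\mathcal O$, so $f=\psi$ on it. The minimum in (3) is attained at those $j$ choices, and every candidate scores $1-q^{j+1}$. Stage 2 may thus select all of $\mathcal D$, giving $\phi(\mathcal S)=g(\mathcal D)=1-q^{k-\tau}$. □

## 5. CONCLUSION

We derived the guarantee of [7] from a single greedy recursion against the robust optimum. For every non-decreasing objective with $f(\emptyset)=0$, the argument gives a multiplicative bound that depends only on $\bar\alpha$, $k$ and $\tau$. This bound implies the original one, even with the bipartite subadditivity ratio replaced by $1$.
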